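# Lotteries on the Single-Peaked Domain with Complete Indifference: The Coalition Size Needed to Characterize Target Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** At least three agents, each single-peaked or completely indifferent, choose a point of an interval. De, Panda and Pramanik (2026) show that an onto deterministic rule which no coalition of at most two agents can manipulate is a target rule with a default. This paper allows lotteries, evaluated by expected utility, and asks which coalition size forces an onto rule to be welfare-equivalent to a target rule. When losses depend on distance through a compact family of loss functions, the answer is two, three, or no size at all, and we give the exact condition for each case. For one concave loss function, immunity to coalitions of at most $k$ agents does not imply immunity to $k+1$, for any $k$ below the population size. On the domain of all continuous single-peaked utilities, pairs suffice again.

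## 1 Introduction

This paper considers a society of $n\ge3$ agents that chooses a lottery over the levels of a public good. Each agent either has a continuous single-peaked utility function or is indifferent among all levels. A rule may use all the cardinal information reported to it.

For deterministic rules, De, Panda and Pramanik (2026) prove that onto-ness and pairwise strategy-proofness characterize the *target rules with a default*. These rules select the efficient level closest to a fixed target. They are group strategy-proof, so coalitions of two do the work of all coalitions. We ask how far this extends to lotteries.

The answer depends on whether the domain has a *bet*. This is a lottery that two agents with peaks on opposite sides of some level both weakly prefer to that level, one of them strictly. Take a compact domain in which every level is a peak. If it has no bet, immunity to coalitions of at most three makes every onto rule welfare-equivalent to a target rule. If it has a bet, even group strategy-proofness does not.

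The bound of three is tight. Suppose that losses depend on distance through a compact family of loss functions, and that there is no bet. Then pairs fail exactly when all these functions are linear on a common neighborhood of zero. For the loss $d^\alpha$, the required coalition size is two if $\alpha>1$ and three if $\alpha=1$, while no size suffices if $\alpha<1$. For the loss $d-d^2/2$ and every $k<n$, we construct an onto rule that is immune to coalitions of at most $k$ agents and manipulable by $k+1$.

These failures require a restricted domain. When all continuous single-peaked utilities are admissible, onto-ness and pairwise strategy-proofness force an exact target rule, which can randomize only when everyone is indifferent.

Target rules were first characterized by solidarity axioms (Thomson, 1993), and Gordon (2007) relates such axioms to group incentives. Serizawa (2006) and Barberà, Berga and Moreno (2010) study manipulation by small coalitions. Probabilistic rules on the single-peaked domain are studied by Ehlers, Peters and Storcken (2002), by Ehlers and Klaus (2001), who obtain probabilistic target rules from solidarity, and by Morimoto (2020), who treats group strategy-proof peak-only rules. In those three papers the reports are ordinal and no agent is completely indifferent.

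The closest cardinal results concern facility location. Fotakis and Tzamos (2013) construct group strategy-proof lotteries for concave losses. Tang, Yu and Zhao (2020) restrict group strategy-proof lotteries in strictly convex spaces. We use versions of two of their observations: a coalition can replace a lottery by a sure point, and an agent's expected loss is continuous in her type. Chan, Lin and Wang (2025) use three-agent profiles to bound the performance of strongly group strategy-proof lotteries on a line. These models have no indifferent agents, and their results do not identify the coalition size that forces a target rule.

Section 2 sets up the model and Section 3 states the theorems. Section 4 gives the constructions behind the lower bounds, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Model

Let $A=[0,1]$ and $N=\{1,\dots,n\}$, with $n\ge3$ throughout. A *lottery* is a Borel probability measure on $A$, and $\delta_a$ is the degenerate lottery at $a$. For a continuous function $u$ and a finite signed measure $\lambda$, write $u(\lambda)=\int u\,d\lambda$.

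A *type* is a continuous function $u:A\to\mathbb R$ that is strictly increasing on $[0,\tau(u)]$ and strictly decreasing on $[\tau(u),1]$, for some *peak* $\tau(u)$. Let $\mathcal U$ be the set of all types, with the supremum norm. A domain $\mathcal D\subseteq\mathcal U$ is *rich* if it has a compact subset in which every point of $A$ is a peak.

The zero function represents complete indifference, and $\mathcal D_0=\mathcal D\cup\{0\}$. Agent $i$ is *active* at a profile $\mathbf u\in\mathcal D_0^n$ if $u_i\neq0$. For $\mathbf u\ne\mathbf 0$, let $l(\mathbf u)$ and $r(\mathbf u)$ be the smallest and largest peaks. Let $t_x(\mathbf u)$ be the point of $[l(\mathbf u),r(\mathbf u)]$ closest to $x$.

**Definition 1.** A *rule* $f$ on $\mathcal D$ assigns a lottery to each profile in $\mathcal D_0^n$. It is *onto* if its range contains every $\delta_a$.

**Definition 2.** A rule is *$k$-strategy-proof* if no coalition of at most $k$ agents has, at any profile, a joint report that weakly raises the expected utility of all its members and strictly raises that of one. The cases $k=1,2,n$ are called *strategy-proof*, *pairwise strategy-proof* and *group strategy-proof*.

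**Definition 3.** A rule is a *target rule* with target $x\in A$ and default $f(\mathbf 0)$ if $f(\mathbf u)=\delta_{t_x(\mathbf u)}$ for all $\mathbf u\ne\mathbf 0$. It is *essentially a target rule* if, for some $x\in A$,
$$u_i(f(\mathbf u))=u_i(t_x(\mathbf u))\qquad\text{for all }\mathbf u\neq\mathbf 0\text{ and all }i\in N.$$

We use one result of De, Panda and Pramanik (2026, Lemma 2): *a target rule with a degenerate default is group strategy-proof when agents are single-peaked or completely indifferent.* It applies to every $\mathcal D\subseteq \mathcal U$.

**Definition 4.** For a rich domain $\mathcal D$, let $\kappa(\mathcal D)$ be the least $k\le n$ such that every onto and $k$-strategy-proof rule on $\mathcal D$ is essentially a target rule. If there is no such $k$, put $\kappa(\mathcal D)=\infty$.

The rule that selects the peak of the first active agent shows that $\kappa(\mathcal D)\ge2$.

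**Definition 5.** A *bet* in $\mathcal D$ consists of types $u,v\in\mathcal D$, a level $x$ with $\tau(u)<x<\tau(v)$, and a lottery $\lambda$ such that $u(\lambda)\ge u(x)$ and $v(\lambda)\ge v(x)$, with at least one inequality strict.

A domain of concave types has no bet. By Jensen's inequality, both types would weakly prefer the mean of $\lambda$ to $x$. The mean would then equal $x$, and neither inequality could be strict.

Finally, a *loss function* is a continuous, strictly increasing $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$. A nonempty compact set $\Phi$ of loss functions generates the rich compact domain
$$\mathcal D_\Phi=\{a\mapsto-\varphi(|a-p|):\varphi\in\Phi,\ p\in A\}.$$
We call $\Phi$ *linear near zero* if there is $b\in(0,1]$ such that every $\varphi\in\Phi$ is linear on $[0,b]$.

## 3 Main Results

On a rich compact domain, either coalitions of three suffice or no coalition size does.

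**Theorem 1.** *Let $\mathcal D$ be rich.*

*(a) If $\mathcal D$ has no bet, a rule is onto and 3-strategy-proof if and only if it is essentially a target rule. Every such rule is group strategy-proof.*

*(b) If $\mathcal D$ is compact and has a bet, some onto, anonymous and group strategy-proof rule is not essentially a target rule.*

For distance-based domains we determine $\kappa$ exactly.

**Theorem 2.** *For every nonempty compact set $\Phi$ of loss functions,*
$$\kappa(\mathcal D_\Phi)=\begin{cases}2&\text{if }\mathcal D_\Phi\text{ has no bet and }\Phi\text{ is not linear near zero},\\ 3&\text{if }\mathcal D_\Phi\text{ has no bet and }\Phi\text{ is linear near zero},\\ \infty&\text{if }\mathcal D_\Phi\text{ has a bet}.\end{cases}$$

When there are bets, each additional coalition member can impose a new restriction.

**Theorem 3.** *Let $\varphi(d)=d-d^2/2$ and $1\le k<n$. On $\mathcal D_{\{\varphi\}}$ there is an onto, anonymous and $k$-strategy-proof rule that $k+1$ agents can manipulate so that all of them strictly gain.*

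On the full domain, the deterministic characterization returns.

**Theorem 4.** *A rule on $\mathcal U$ is onto and pairwise strategy-proof if and only if it is a target rule, with some target $x$, whose default is concentrated on $[0,x]$ or on $[x,1]$. Every such rule is group strategy-proof.*

Theorem 1(b), Theorem 3 and the lower bounds in Theorem 2 follow from the examples in Section 4. The other assertions are proved in the Appendix.

**Remark 1.** For a single convex loss, only its behavior near zero matters. A convex loss that is quadratic up to a small distance and affine afterwards has $\kappa=2$. One that is linear up to a small distance and strictly convex afterwards has $\kappa=3$.

**Remark 2.** The number $\kappa$ is not monotone in the domain. Along the chain
$$\mathcal D_{\{d\}}\subset\mathcal D_{\{d,\,d^2\}}\subset\mathcal D_{\{d,\,d^2,\,\sqrt d\}}\subset\mathcal U$$
it takes the values $3,2,\infty,2$. The third domain has a bet, because agents at $0$ and $1$ with loss $\sqrt d$ both prefer $\frac12\delta_0+\frac12\delta_1$ to $\delta_{1/2}$. So $\mathcal U$ has a bet too, and compactness cannot be dropped from Theorem 1(b).

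## 4 Failure of the Characterization under Risk Neutrality and Risk Seeking

The first example shows that risk neutrality over arbitrarily short distances defeats the pairwise characterization.

**Example 1.** Let every $\varphi\in\Phi$ be linear on $[0,b]$. Put $\pi(r)=\max\{0,(b-r)/(4b)\}$. Let $f(\mathbf 0)=\delta_0$, and at a profile with extreme peaks $l\le r$ let
$$f(\mathbf u)=\pi(r)\,\delta_l+(1-\pi(r))\,\delta_r .$$
This rule is onto. It selects $\delta_1$ when the peaks are $0$ and $1$, so its only possible target is $1$. But the rightmost agent does not receive her peak when $l<r<b$. Hence $f$ is not essentially a target rule.

To verify pairwise strategy-proofness, rescale each loss so that $\varphi(d)=d$ on $[0,b]$. An agent with peak $p\in[l,r]$ has expected loss
$$\pi(r)\varphi(p-l)+(1-\pi(r))\varphi(r-p).$$
This is nonincreasing in $l$. It is increasing in $r$, since its derivative is at least $\frac34-\frac14$ for $r<b$ and it equals $\varphi(r-p)$ for $r\ge b$. Also, for $r<b$, the mean $m(l,r)=r-\pi(r)(r-l)$ is strictly increasing in both arguments.

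Consider a coalition of at most two agents. We may assume $l<r$, since otherwise nobody can gain.

Suppose first that its members have peaks $l$ and $r$. If $r\ge b$, the second member loses from any change of the outcome. If $r<b$, their losses sum to $r-l$, and no point of $A$ gives a smaller sum. So they cannot manipulate.

Otherwise an agent with an extreme peak is outside the coalition. The reported extremes then satisfy $l'\le l$ or $r'\ge r$, which leaves three cases.

*Case 1: $l'\le l$ and $r'\ge r$.* No agent gains, by the monotonicity of the expected loss.

*Case 2: $l'\le l$ and $r'<r$.* Some member has peak $r$. If $r\ge b$, she no longer receives her peak. If $r<b$, her loss rises from $r-m(l,r)$ to $r-m(l',r')$.

*Case 3: $l'>l$ and $r'\ge r$.* Some member has peak $l$. If $r'<b$, her loss rises from $m(l,r)-l$ to $m(l',r')-l$. If $r'\ge b$, the new outcome is $\delta_{r'}$, which is strictly worse for her unless the outcome is unchanged.

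Thus $f$ is pairwise strategy-proof, and $\kappa(\mathcal D_\Phi)\ge3$. ∎

The other two examples attach a rule for choosing among bets to a target rule.

**Proposition 1.** *Let $\mathcal D$ be rich and compact, let $x\in(0,1)$, and let $\Lambda$ be a nonempty finite set of lotteries other than $\delta_x$. Suppose that the types in $\mathcal W\subseteq\mathcal D$ weakly prefer every member of $\Lambda$ to $\delta_x$, and that the types in $\mathcal D\setminus\mathcal W$ strictly prefer $\delta_x$ to every member of $\Lambda$. Call $\mathbf u\ne\mathbf 0$ speculative if $\mathbf u\in\mathcal W_0^n$ and $l(\mathbf u)<x<r(\mathbf u)$.*

*If $g:\mathcal W_0^n\to\Lambda$ is $k$-strategy-proof, then for small $\varepsilon>0$ the following rule is onto and $k$-strategy-proof:*
$$f(\mathbf u)=\begin{cases}(1-\varepsilon)\delta_x+\varepsilon g(\mathbf u)&\text{if }\mathbf u\text{ is speculative},\\ \delta_x&\text{if }\mathbf u=\mathbf 0,\\ \delta_{t_x(\mathbf u)}&\text{otherwise}.\end{cases}$$

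**Example 2.** Let $(u,v,x,\lambda)$ be a bet in a rich compact domain. Apply Proposition 1 with $\Lambda=\{\lambda\}$, $\mathcal W=\{w\in\mathcal D:w(\lambda)\ge w(x)\}$, constant $g$, and $k=n$. The resulting rule is onto, anonymous and group strategy-proof.

It selects $\delta_x$ when the peaks are $0$, $x$ and $1$, so its only possible target is $x$. When only $u$ and $v$ are active, one of them strictly prefers the outcome to $\delta_x$. This proves Theorem 1(b). ∎

**Example 3.** Let $u_p(a)=-|a-p|+(a-p)^2/2$ and $x=\frac12$. We construct a bet and $k+1$ amendments, each adopted by unanimous consent. The manipulation will be the vote trading familiar from voting by committees (Barberà, Sonnenschein and Zhou, 1991).

*The bet.* Let $E=[0,\frac1{16}]\cup[\frac{15}{16},1]$. Choose disjoint open intervals $B_i=(c_i-e,c_i+e)\subset E$ for $i=0,\dots,k+1$, with $c_1<\frac12<c_2$. Let $\nu$ be uniform on the set of all points $c_i$ and $c_i\pm e$, and put
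$$\lambda=\tfrac9{20}(\delta_0+\delta_1)+\tfrac1{10}\nu .$$
Direct calculation gives
$$u_p(\tfrac12\delta_0+\tfrac12\delta_1)-u_p(x)=\tfrac18-\min\{p,1-p\}.$$
Utilities lie in $[-\frac12,0]$, so $u_p(\lambda)-u_p(x)\ge\frac9{160}-\frac1{20}>0$ for all $p\in E$.

*The amendments.* The signed measure $\sigma_i=\delta_{c_i}-\frac12(\delta_{c_i-e}+\delta_{c_i+e})$ has total mass zero, and
$$u_p(\sigma_i)=(e-|p-c_i|)^+-e^2/2 .$$
For $j=1,\dots,k+1$ let $\rho_j=\sum_{i=0}^{k+1}M_{ij}\sigma_i$, where
$$M_{0j}=-\tfrac12,\qquad M_{jj}=-(k-\tfrac12),\qquad M_{ij}=1\ \text{ otherwise}.$$
Each column of $M$ sums to zero, so the terms $e^2/2$ cancel. Hence $u_p(\rho_j)=(e-|p-c_i|)M_{ij}$ for $p\in B_i$, and $u_p(\rho_j)=0$ if $p$ lies in no $B_i$.

For $K\subseteq\{1,\dots,k+1\}$ put $\lambda_K=\lambda+\theta\sum_{j\in K}\rho_j$. Choose $\theta>0$ so small that every $\lambda_K$ is a lottery that all types with peak in $E$ strictly prefer to $\delta_x$. All other types are indifferent among the $\lambda_K$. So the set $\Lambda$ of these lotteries and $\mathcal W=\{u_p:u_p(\lambda)\ge u_p(x)\}$ satisfy the hypotheses of Proposition 1.

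An agent of type $u$ *objects* to $j$ if $u(\rho_j)<0$. Let $g$ select $\lambda_K$, where $K$ is the set of amendments to which nobody objects.

*Coalitions of at most $k$.* Suppose that such a coalition manipulates $g$ by changing $K$ to $K'$. Nobody gains from removing an amendment in $K$, so $K'\setminus K\neq\emptyset$. Everyone who objects to an amendment in $K'\setminus K$ belongs to the coalition.

If some agent has her peak in $B_0$, then $K=\emptyset$, and she is a member who loses. Otherwise, for each $j\in K'\setminus K$ some member has her peak in $B_j$. Thus $|K'\setminus K|\le k$. Such a member's gain is at most a positive multiple of $(k-1)-(k-\frac12)<0$, again a contradiction. So $g$ is $k$-strategy-proof, and the rule $f$ of Proposition 1 is onto, anonymous and $k$-strategy-proof.

*A coalition of $k+1$.* Let exactly $k+1$ agents be active, with peaks $c_1,\dots,c_{k+1}$. This profile is speculative and $K=\emptyset$. If the first agent reports peak $0$ and the other $k$ report peak $1$, the profile remains speculative and every amendment is adopted. Each of them gains $\varepsilon\theta e\,(k-(k-\frac12))>0$. This proves Theorem 3. ∎

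## 5 Conclusion

With lotteries, the pairwise characterization of target rules holds on the full domain of continuous single-peaked utilities. On compact distance-based domains it can require coalitions of three, or fail for every coalition size. Two questions remain open. We do not separate $\kappa=2$ from $\kappa=3$ on general rich domains without bets. Nor do we determine $\kappa$ on noncompact domains with bets, other than $\mathcal U$.

## References

Barberà, S., D. Berga and B. Moreno (2010): "Individual versus group strategy-proofness: When do they coincide?" *Journal of Economic Theory* 145.

Barberà, S., H. Sonnenschein and L. Zhou (1991): "Voting by committees," *Econometrica* 59.

Chan, H., J. Lin and C. Wang (2025): "Strategyproof facility location with prediction: Minimizing the maximum cost," arXiv:2509.00439.

De, P., A. Panda and A. Pramanik (2026): "Single-peaked domain augmented with complete indifference: A characterization of target rules with a default," arXiv:2603.17772.

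Ehlers, L. and B. Klaus (2001): "Solidarity and probabilistic target rules," *Journal of Public Economic Theory* 3.

Ehlers, L., H. Peters and T. Storcken (2002): "Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences," *Journal of Economic Theory* 105.

Fotakis, D. and C. Tzamos (2013): "Strategyproof facility location for concave cost functions," arXiv:1305.3333.

Gordon, S. (2007): "Public decisions: Solidarity and the status quo," *Games and Economic Behavior* 61.

Hagerty, K. and W. Rogerson (1987): "Robust trading mechanisms," *Journal of Economic Theory* 42.

Morimoto, S. (2020): "Group strategy-proof probabilistic voting with single-peaked preferences," Research Paper 22, Tokyo Metropolitan University.

Serizawa, S. (2006): "Pairwise strategy-proofness and self-enforcing manipulation," *Social Choice and Welfare* 26.

Tang, P., D. Yu and S. Zhao (2020): "Characterization of group-strategyproof mechanisms for facility location in strictly convex space," *Proceedings of EC '20*; arXiv:1808.06320.

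Thomson, W. (1993): "The replacement principle in public good economies with single-peaked preferences," *Economics Letters* 42.

## A Appendix

### A.1 Proof of Proposition 1

For any $\lambda\in\Lambda$ we have $\mathcal W=\{u\in\mathcal D:u(\lambda)\ge u(x)\}$. So $\mathcal W$ is compact and contains no type with peak $x$. The peak, being a unique maximizer, is continuous in the type. Hence there is $\eta\in(0,\min\{x,1-x\}]$ such that all peaks in $\mathcal W$ are at distance at least $\eta$ from $x$.

Write $\lambda^\varepsilon=(1-\varepsilon)\delta_x+\varepsilon\lambda$. By compactness of $\mathcal D$, for small $\varepsilon\in(0,1)$ and all $u\in\mathcal D$ and $\lambda\in\Lambda$,
$$\tau(u)\ge x+\eta\ \Rightarrow\ u(x+\eta)>u(\lambda^\varepsilon),\qquad \tau(u)\le x-\eta\ \Rightarrow\ u(x-\eta)>u(\lambda^\varepsilon).\tag{1}$$

Profiles with a common peak are not speculative, so $f$ is onto. Suppose that a coalition of at most $k$ agents manipulates from $\mathbf u$ to $\mathbf u'$. Then $\mathbf u\neq\mathbf 0$. If neither profile is speculative, the coalition manipulates a deterministic target rule. If both are, it manipulates $g$. Two cases remain.

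*Case 1: only $\mathbf u$ is speculative.* Let $f(\mathbf u')=\delta_t$. If $t=x$, nobody strictly gains. If $t>x$, all reported peaks exceed $x$, so an agent $i$ with peak below $x$ is in the coalition. She loses, because $u_i(t)<u_i(x)\le u_i(f(\mathbf u))$. The case $t<x$ is symmetric.

*Case 2: only $\mathbf u'$ is speculative.* Let $f(\mathbf u)=\delta_t$. If $t=x$, some active agent has a type outside $\mathcal W$. She must be in the coalition, and she loses.

If $t>x$, then $t=l(\mathbf u)$. An agent with peak $t$ loses, so she is outside the coalition and her type is in $\mathcal W$. Thus $t\ge x+\eta$. All true peaks are at least $t$, so by (1) every active agent loses. The case $t<x$ is symmetric. ∎

### A.2 Four lemmas

In this subsection $\mathcal D$ is rich and $f$ is onto and pairwise strategy-proof. Write $F(u,v)=f(u,v,0,\dots,0)$. We repeatedly use the fact that $\delta_{\tau(u)}$ is the unique best lottery for type $u$.

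**Lemma 1.**

*(i) Replacing one agent's report by $0$ does not hurt any other agent.*

*(ii) If $\mathbf u\ne\mathbf 0$ and all active agents have peak $a$, then $f(\mathbf u)=\delta_a$.*

*(iii) Whenever exactly two agents are active, with types $u$ and $v$, their utilities are $u(F(u,v))$ and $v(F(u,v))$.*

*Proof.* (i) Otherwise the first agent, when truly indifferent, could restore her report, and the pair would manipulate.

(ii) Start from a profile with outcome $\delta_a$, and let $i$ be active at $\mathbf u$. Change $i$'s report to $u_i$, then change the other reports to $0$, and then introduce the remaining active types of $\mathbf u$, always one agent at a time. The outcome stays $\delta_a$: by (i) in the second stage, and by strategy-proofness in the other two.

(iii) Let $i$ have type $u$, let $j$ have type $v$, and let $\lambda$ be the outcome. Let $\mu$ be the outcome when a third agent $h$ also reports $u$. By (i), $u(\mu)\le u(\lambda)$ and $v(\mu)\le v(\lambda)$. At the three-agent profile, the pair $\{h,j\}$ can obtain $\lambda$, so both are equalities.

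Exchanging the roles of $i$ and $h$ shows that moving a type to an indifferent agent preserves both utilities. Since $n\ge3$, such moves connect all ordered pairs of agents. ∎

**Lemma 2.** *If the equalities in Definition 3 hold for some $x$ at all profiles with two active agents, then $f$ is essentially a target rule with target $x$.*

*Proof.* Lemma 1(ii) covers one active agent. We use induction on the number of active agents. Take a profile with at least three, and put $t=t_x(\mathbf u)$.

For each active $i$ there is another active agent such that the target outcome for these two alone is $t$. Removing all other agents and applying Lemma 1(i) gives $u_i(f(\mathbf u))\le u_i(t)$.

Now let any two active agents report, respectively, a type with peak $t$ and $0$. The new profile has fewer active agents and still has target outcome $t$. By induction its outcome is $\delta_t$. Pairwise strategy-proofness forces equality for both agents. ∎

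**Lemma 3.** *Suppose that $\mathcal D$ has no bet. Let $\tau(u)\le\tau(v)$ and $\lambda=F(u,v)$. Then $\lambda$ is concentrated on $[\tau(u),\tau(v)]$, and this interval contains a point $z$ with $u(\lambda)=u(z)$ and $v(\lambda)=v(z)$. If $\lambda\ne\delta_z$, then $\tau(u)<z<\tau(v)$, and $\alpha u+\beta v$ is constant near $z$ for some $\alpha,\beta>0$.*

*Proof.* If $u(\lambda)\le u(\tau(v))$, put $z=\tau(v)$. Otherwise choose $z\in[\tau(u),\tau(v))$ with $u(z)=u(\lambda)$. In the latter case $v(z)\ge v(\lambda)$, either because $z=\tau(u)$ and $\lambda=\delta_z$, or because there is no bet. In both cases the two agents weakly prefer $\delta_z$ to $\lambda$. They can obtain $\delta_z$ by Lemma 1(ii), so both are indifferent.

Suppose $\lambda\ne\delta_z$. Then $z$ is neither peak. The utility pairs of lotteries form a convex set, in which $(u(z),v(z))$ is undominated because there is no bet. By separation, $z$ maximizes $\alpha u+\beta v$ on $A$ for some nonzero $(\alpha,\beta)\ge0$. Both coefficients are positive, because $z$ is neither peak.

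The set $Z$ of maximizers lies in $[\tau(u),\tau(v)]$, and $\lambda$ is concentrated on $Z$. Since $u$ is strictly decreasing there and $u(\lambda)=u(z)$, the set $Z$ contains points $a<z<b$. For $y\in(a,b)$, take the lottery $\mu$ on $\{a,b\}$ with $u(\mu)=u(y)$. There is no bet, so $v(\mu)\le v(y)$, and hence $y\in Z$. ∎

**Lemma 4.** *Suppose that $\mathcal D$ has no bet, and that every nonempty open subinterval of $A$ contains peaks $\tau(u)<\tau(v)$ with $F(u,v)$ degenerate. Then $f$ is essentially a target rule.*

*Proof.* Define
$$L=\{b:F(u,v)=\delta_b\text{ whenever }\tau(u)\le\tau(v)=b\},$$
$$R=\{b:F(u,v)=\delta_b\text{ whenever }b=\tau(u)\le\tau(v)\}.$$
By Lemma 1(ii), $0\in L$ and $1\in R$. Steps 1 and 2 below have symmetric versions for $R$.

*Step 1: if $\tau(u)<\tau(v)=b$ and $F(u,v)=\delta_b$, then $b\in L$.* Say that $w$ *yields* if $\tau(w)<b$ and $F(w,v)=\delta_b$.

Suppose that $w$ yields, $\tau(w')<b$ and $w(\tau(w'))>w(b)$. Then $w>w(b)$ on $[\tau(w'),b)$. By Lemma 3, $F(w',v)$ is concentrated on $[\tau(w'),b]$. Since $w$ cannot gain by reporting $w'$, the type $w'$ yields.

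Let $p$ be the infimum of the peaks of yielding types. By the previous paragraph, all types with peak in $(p,b)$ yield. By richness, some sequence $w_m$ of such types converges to a type with peak $p$. For large $m$ we have $w_m(p)>w_m(b)$, so $w_m>w_m(b)$ on a neighborhood of $p$ in $[0,b)$. All types with peak in that neighborhood yield. Hence $p=0$, and every type with peak below $b$ yields. Any other type with peak $b$ can report $v$, so $b\in L$.

*Step 2: $L$ is closed.* Let $b_m\in L$ converge to $b>0$, and take $\tau(u)=0$ and $\tau(v)=b$. Agent 2 can obtain each $\delta_{b_m}$, so $v(F(u,v))\ge v(b)$. Thus $F(u,v)=\delta_b$, and Step 1 applies.

*Step 3: $L\cup R=A$.* Let $\tau(u)<\tau(v)$ and $F(u,v)=\delta_z$. Then $z\in[\tau(u),\tau(v)]$ by Lemma 3. If $w$ has peak $z$, strategy-proofness gives $F(u,w)=F(w,v)=\delta_z$. One of these pairs has distinct peaks, so $z\in L\cup R$ by Step 1. By hypothesis, the closed set $L\cup R$ is therefore dense.

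*Step 4: the target.* Since $A$ is connected, there is $x\in L\cap R$. No point of $R$ lies strictly below a point of $L$, since a pair with these peaks would have two different outcomes. So $[0,x]\subseteq L$ and $[x,1]\subseteq R$. This settles all pairs with peaks on the same side of $x$.

If $\tau(u)\le x\le\tau(v)$, either agent can obtain $\delta_x$ by reporting peak $x$. The point $z$ of Lemma 3 then satisfies $u(z)\ge u(x)$ and $v(z)\ge v(x)$, so $z=x$. Lemmas 1(iii) and 2 finish the proof. ∎

### A.3 Proof of Theorem 1

Part (b) is Example 2, so we prove (a).

**Only-if part.** Take $\tau(u)<\tau(v)$, let $z$ be as in Lemma 3, and let $w$ have peak $z$. By Lemma 1(i), the types $u$ and $v$ weakly prefer $\delta_z$ to $f(u,v,w,0,\dots,0)$. The three agents can obtain $\delta_z$ by all reporting $w$. So 3-strategy-proofness gives $f(u,v,w,0,\dots,0)=\delta_z$.

By Lemma 1(i), agent 3 still receives $\delta_z$ when agent 1 or agent 2 becomes indifferent. Lemma 1(iii) gives $F(u,w)=F(w,v)=\delta_z$. One of these pairs has distinct peaks, both in $[\tau(u),\tau(v)]$. Hence Lemma 4 applies.

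**If part.** Let $f$ be essentially a target rule with target $x$. It is onto, because agents with a common peak receive that peak. We use the following observation.

(∗) If all active agents at $\mathbf u\neq\mathbf 0$ weakly prefer $\lambda$ to $t=t_x(\mathbf u)$, then no type in $\mathcal D$ strictly prefers $\lambda$ to $t$.

Indeed, if $t$ is an active agent's peak, then $\lambda=\delta_t$. Otherwise there are active agents on both sides of $t$, and a type strictly preferring $\lambda$ would form a bet with one of them.

By (∗), $w(f(\mathbf u'))\le w(t_x(\mathbf u'))$ for every $w\in\mathcal D$ and $\mathbf u'\ne\mathbf 0$. So a manipulation leading to $\mathbf u'\neq\mathbf 0$ would also manipulate the deterministic target rule. A manipulation leading to $\mathbf 0$ involves all active agents, and (∗) excludes it. Thus $f$ is group strategy-proof. ∎

### A.4 Proof of Theorem 2

By Theorem 1 and Example 1, it remains to prove the following. If $\mathcal D_\Phi$ has no bet and some onto, pairwise strategy-proof $f$ is not essentially a target rule, then $\Phi$ is linear near zero.

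First, each $\varphi\in\Phi$ is convex on $[0,\frac12]$. For $0\le s<t\le\frac12$, consider agents with loss $\varphi$ and peaks $0$ and $s+t$. The lottery $\frac12\delta_s+\frac12\delta_t$ gives each the loss $\frac12(\varphi(s)+\varphi(t))$. There is no bet, so this is at least $\varphi(\frac{s+t}2)$. Continuity gives convexity.

By Lemma 4, there is a nonempty open interval $I$ such that $F(u,v)$ is nondegenerate whenever $\tau(u)<\tau(v)$ lie in $I$. Fix $l<r_0$ in $I$ with $r_0-l\le\frac12$. Fix a type $u$ with peak $l$ and loss $\psi\in\Phi$.

Let $c(\varphi,r)$ be the expected loss of agent 2 when she has loss $\varphi$ and peak $r$ and faces $u$ alone. By strategy-proofness, it is her minimum expected loss over the fixed set $\{F(u,v):v\in\mathcal D_\Phi\}$. So $c$ is continuous. Moreover $c(\varphi,l)=0$ and $c(\varphi,r_0)>0$. Since $\Phi$ is compact, and hence equicontinuous, there is $b\in(0,1]$ with $\varphi(b)\le c(\varphi,r_0)$ for all $\varphi\in\Phi$.

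Fix $\varphi\in\Phi$ and $d\in(0,b)$. Choose $r\in(l,r_0]$ with $c(\varphi,r)=\varphi(d)$. The point given by Lemma 3 is then $z=r-d$. The outcome is nondegenerate, so for some $\alpha,\beta>0$ the function
$$a\mapsto\alpha\psi(a-l)+\beta\varphi(r-a)$$
is constant near $z$. Both summands are convex there, so both are affine. Thus $\varphi$ is affine near every $d\in(0,b)$, and hence linear on $[0,b]$. ∎

### A.5 Proof of Theorem 4

**Only-if part.** Let $f$ be onto and pairwise strategy-proof on $\mathcal U$.

**Claim 1.** *There is $x\in A$ with the following property. If exactly two agents are active, with types $u$ and $w$, and $\tau(w)$ lies weakly between $\tau(u)$ and $x$, then the outcome is $\delta_{\tau(w)}$.*

*Proof.* For $u\in\mathcal U$, the function
$$h(a)=\operatorname{sgn}(a-\tau(u))\sqrt{u(\tau(u))-u(a)}$$
is continuous and strictly increasing. The domain
$$\mathcal D^u=\{u(\tau(u))-(h-h(p))^2:p\in A\}$$
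is rich and contains $u$.

For a nondegenerate lottery $\lambda$, every type in $\mathcal D^u$ strictly prefers the point $y$ with $h(y)=h(\lambda)$. So $\mathcal D^u$ has no bet, by the argument given for concave types. Also, $F$ is degenerate on pairs from $\mathcal D^u$, since both agents could otherwise report peak $y$. The restriction of $f$ to $\mathcal D^u$ is onto by Lemma 1(ii). By Lemma 4 it is essentially a target rule, with some target $x_u$.

Let $u'\in\mathcal D^u$, and let $w\in\mathcal U$ have its peak weakly between $\tau(u')$ and $x_u$. Facing $u'$ alone, type $w$ can obtain her peak by reporting the member of $\mathcal D^u$ with that peak. So the truthful outcome is $\delta_{\tau(w)}$.

It remains to show that $x_u$ does not depend on $u$. Suppose $x_u<a<b<x_v$. Take $u'\in\mathcal D^u$ with peak $b$ and $v'\in\mathcal D^v$ with peak $a$. By the previous paragraph, the outcome for this pair is both $\delta_a$ and $\delta_b$, a contradiction. ∎

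We record two consequences of Claim 1.

(a) When exactly two agents are active, each can obtain $\delta_x$ by reporting peak $x$.

(b) If $\tau(w)=l<x$, then $F(w,v)$ puts no mass on $[0,l)$, for any type $v$.

For (b), note that every type with peak $0$ receives $\delta_l$ against $w$. A lottery with mass below $l$ is strictly preferred to $\delta_l$ by the type $y\mapsto(l-y)^+-\varepsilon y$ for small $\varepsilon>0$. That type would report $v$.

**Claim 2.** *If $\tau(u)<x<\tau(v)$, then $F(u,v)=\delta_x$.*

*Proof.* Suppose that $\lambda=F(u,v)\ne\delta_x$. We find many lotteries in the range of $F$ and read them as trades at different prices. The contradiction then comes from the envelope argument for bilateral trade of Hagerty and Rogerson (1987), which we give in the form needed.

*Step 1: many lotteries.* By (a), $u(\lambda)\ge u(x)$, so $\lambda$ has mass below $x$. Choose $0\le a<a'<x$ with $q=\lambda([0,a])>0$. Choose an integer $J>16/q$ and points $a=l_1<\dots<l_{J+1}=a'$.

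For $j\le J$, let $w_j$ be a type with peak $l_j$ and values in $[0,1]$, such that $w_j\ge\frac34$ on $[0,l_j]$ and $w_j\le\frac q4$ on $[l_{j+1},1]$. Put $\mu_j=F(w_j,v)$. Strategy-proofness gives $w_j(\mu_j)\ge w_j(\lambda)\ge3q/4$. Together with (b), this gives
$$\mu_j([0,l_j))=0,\qquad\mu_j([l_j,l_{j+1}))\ge q/2.\tag{2}$$
By (a), $v(\mu_j)\ge v(x)$, so $\mu_j$ also has mass above $x$.

*Step 2: prices.* Let $G$ be continuous and strictly decreasing, with $G(0)=1$, $G(a')=\frac12$, $G(x)=0$ and $G(1)=-q/8$. By (2), $G(\mu_j)\ge q/8$. Let
$$H(y)=(y-x)^+-\varepsilon_0(x-y)^+-\sum_{j=1}^J\varepsilon_j(l_{j+1}-y)^+,$$
with positive coefficients so small that $H(\mu_j)>0$ for all $j$. Then $H$ is strictly increasing and $H(x)=0$.

By (2), the *price* $p_j=H(\mu_j)/G(\mu_j)$ is strictly decreasing in $\varepsilon_j$ and does not depend on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Fixing $\varepsilon_0$ and then choosing $\varepsilon_J,\dots,\varepsilon_1$ in this order, we make the $J$ prices distinct.

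*Step 3: trade.* For $s,t>0$, the function $u_s=sG-H$ is a type with peak $0$, and $v_t=H-tG$ is a type with peak $1$. Let $X(s,t)$, $Y(s,t)$ and $Q(s,t)$ be the expectations of $u_s$, $v_t$ and $G$ under $F(u_s,v_t)$. Then $|Q|\le1$ and $X+Y=(s-t)Q$. By (a), $X,Y\ge0$. Strategy-proofness gives
$$X(s,t)\ge X(s',t)+(s-s')Q(s',t),\qquad Y(s,t)\ge Y(s,t')-(t-t')Q(s,t').$$
So $X$ is convex in $s$ with subgradient $Q$, and $Y$ is convex in $t$ with subgradient $-Q$. In particular, $Q$ is nondecreasing in $s$ and nonincreasing in $t$. For $s>t$ we have $Q(s,t)\ge0$, and integrating the subgradients gives
$$(s-t)\,Q(s,t)\ge\int_t^s\big[Q(y,t)+Q(s,y)\big]\,dy.\tag{3}$$

Take $s=p_j+e$ and $t=p_j-e$ with small $e>0$. By reporting $(w_j,v)$, the pair obtains $\mu_j$, which gives each member $e\,G(\mu_j)\ge eq/8$. So $\max\{X,Y\}\ge eq/8$, and hence $Q(s,t)\ge q/16$. By monotonicity,
$$Q(s,t)\ge q/16\qquad\text{whenever }t<p_j<s.\tag{4}$$

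*Step 4: adding up.* For $s>t>0$, let $C(s,t)$ be the number of prices in $(t,s)$, and put $Z=Q-\frac q{16}C$. We have $C(y,t)+C(s,y)=C(s,t)$ for all but finitely many $y\in(t,s)$. So the bounded function $Z$ also satisfies (3). By (4) and $Q\ge0$, we have $Z\ge0$ whenever $s-t$ is at most the smallest gap between two prices.

Suppose that $Z\ge0$ whenever $s-t\le d$. Let $\zeta$ be the supremum of $\max\{-Z,0\}$ over $s-t\le4d/3$. If $d<s-t\le4d/3$, each of $Z(y,t)$ and $Z(s,y)$ can be negative only for $y$ in an interval of length at most $d/3$. So (3) gives $Z(s,t)\ge-2\zeta/3$. Hence $\zeta\le2\zeta/3$, and $\zeta=0$.

By iteration, $Z\ge0$ for all $s>t>0$. If $(t,s)$ contains all the prices, then $Q(s,t)\ge Jq/16>1$, a contradiction. ∎

By Claims 1 and 2 and Lemmas 1(iii) and 2, $f$ is essentially a target rule with target $x$. If $t_x(\mathbf u)$ is an active agent's peak, then $f(\mathbf u)=\delta_{t_x(\mathbf u)}$.

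Otherwise $l(\mathbf u)<x<r(\mathbf u)$. Suppose that $f(\mathbf u)\ne\delta_x$. An agent with the smallest peak is indifferent between these two lotteries, so $f(\mathbf u)$ has mass below $x$. As in (b), some type $w$ with peak $0$ strictly prefers $f(\mathbf u)$ to $\delta_x$. If that agent's type is replaced by $w$, she receives utility $w(x)$ and gains by reporting her former type. This is a contradiction, so $f$ is a target rule.

Finally, suppose that the default has mass on both sides of $x$. Then some type with peak $0$ and some type with peak $1$ both strictly prefer it to $\delta_x$. When they are the only active agents, they manipulate by both reporting indifference.

**If part.** Such a rule is onto. By the cited lemma of De, Panda and Pramanik, no manipulation leads to a profile other than $\mathbf 0$.

A deviation from $\mathbf u$ to $\mathbf 0$ involves all active agents. If $t_x(\mathbf u)$ is the peak of one of them, she loses from any change of the outcome. Otherwise the outcome is $\delta_x$ and there are active agents on both sides of $x$. An agent on the side opposite to the default then loses, unless the default is $\delta_x$. Hence the rule is group strategy-proof. ∎
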